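\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Rk}{\mathcal R}
\newcommand{\Hn}{\mathcal H_n}
\newcommand{\Gb}{\overline G}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\RCV}{\mathrm{RCV}}
\newcommand{\hl}{\underline h}
\newcommand{\hu}{\overline h}
\newcommand{\hh}{\widehat h}

\begin{document}

\title{\textit{What cross-validation selects in local linear relative error regression with censored data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bouhadjera and Ould Sa\"id (2020) estimate the relative error regression function from right censored data by a local linear fit, and choose its bandwidth by squared error cross-validation. We determine the asymptotic behavior of this choice. Unless some fixed bandwidth reproduces the curve exactly, it is never asymptotically optimal. For every strictly convex curve it makes the estimator inconsistent. Otherwise, according to explicit sign conditions, it can collapse to the smallest bandwidth allowed, or be of order $n^{-1/3}$ with a non-degenerate limit law generated at the two ends of the design. For a straight line it can be almost root-$n$ consistent. We also prove that cross-validation with the Kaplan--Meier weighted relative error is asymptotically optimal.
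\end{abstract}

\begin{center}
\textbf{Table of contents}\\[4pt]
\begin{tabular}{l}
1. Introduction\\
2. The model\\
3. Hypotheses and main results\\
\quad 3.1. Comments on the Hypotheses\\
\quad 3.2. Main results\\
4. Numerical examples\\
5. Proofs and auxiliary results\\
6. Appendix\\
7. Conclusion
\end{tabular}
\end{center}

\section{Introduction}

Let $T>0$ be a lifetime and $X$ a real covariate with density $f$. The best predictor of $T$ depends on how errors are measured. For the squared error it is $m(x)=\E[T|X=x]$. For the squared relative error $\{(T-g(X))/T\}^2$, \citet{Park1998} showed that it is the relative error regression (RER) function
\begin{equation}\label{mu}
\mu(x)=\frac{\mu_1(x)}{\mu_2(x)},\qquad \mu_\ell(x)=\E[T^{-\ell}|X=x].
\end{equation}
The two predictors are different: Jensen's inequality gives $\mu\le 1/\mu_1\le m$, with equality only when $T$ is conditionally constant.

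Kernel and local linear estimators of $\mu$ go back to \citet{Jones2008}, who computed their bias and variance and proposed a bandwidth rule for complete data. Functional covariates were considered by \citet{Demongeot2016}. For censored lifetimes, see \citet{BOR2019} in the independent case, \citet{BO2019} under mixing and \citet{Boucetta2023} under additional truncation. The local linear estimator for censored data (LLRER) is due to \citet{BO2020}.

The theorems of these papers on censored data concern deterministic bandwidths. In practice, \citet{BO2020} minimize the leave-one-out sum of \emph{squared} errors, and a similar rule is used in \citet{BO2019}. An estimator of $\mu$ is thus tuned by a criterion which rewards closeness to $m$. One may hope that this is harmless, since the gap $m-\mu$ does not depend on the bandwidth. We ask which bandwidth the rule selects, and what becomes of the estimator.

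When the estimator and the criterion have the same target, cross-validation is asymptotically optimal. We refer to \citet{HM1985} for kernel regression, \citet{XL2002} and \citet{LR2004} for local linear regression, and \citet{Leung2005} for robust smoothers. \citet{Gneiting2011} stresses that a loss which does not match the target can misrank predictors, and \citet{Daehlen2026} study the effect of tuning on finite-dimensional estimators. These works do not describe a bandwidth chosen with the wrong target. We know of no earlier asymptotic theory of cross-validation for the LLRER estimator.

In this paper we show that for small $h$, up to a term free of $h$, the criterion behaves like
\[
Ah^2+\frac{B}{nh}+\frac{Z_n(h)}{\sqrt n},
\]
instead of the usual combination of $h^4$ and $(nh)^{-1}$. The constants $A$ and $B$ can have either sign. The random term is a boundary effect of size $\sqrt{h/n}$, so all three terms have the same order at $h=n^{-1/3}$. This leads to inconsistency, to collapse of the bandwidth, or to a cube root limit law. We then prove that validating with the relative error restores optimality.

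Some ingredients have precedents. A smoothing bias $h^2$ and a nonlinearity bias $(nh)^{-1}$ also compete in semiparametric averages of kernel estimators \citep{IL2005,CCJ2013}. Our boundary term exists because linear boundary kernels do not preserve total mass, a fact known in density estimation \citep{Jones1993}. The passage from the criterion to its minimizer follows \citet{KP1990}.

Section 2 defines the estimator and the two criteria. Section 3 states the results, and Section 4 evaluates their conditions in examples. The proofs are in Section 5, and the standard tools they use are recalled in Section 6.

\section{The model}

The lifetime $T$, with distribution function (d.f.) $F$, is censored by a positive variable $C$ with d.f. $G$. We observe $n$ independent copies $O_i=(X_i,Y_i,\delta_i)$ of $(X,\min(T,C),\mathbf 1_{\{T\le C\}})$. Let $\overline F=1-F$, $\Gb=1-G$, and let $\tau_F$ be the right endpoint of $F$. With $R_k=\#\{j:Y_j\ge Y_k\}$, the estimator of \citet{KM1958} and the censoring weights are
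\[
\Gb_n(t)=\prod_{k:\,Y_k\le t}\Big(1-\frac{1-\delta_k}{R_k}\Big),\qquad
W_i=\frac{\delta_i}{\Gb(Y_i)},\qquad \widehat W_i=\frac{\delta_i}{\Gb_n(Y_i-)}.
\]
For a kernel $K$, write $K_h(\cdot)=h^{-1}K(\cdot/h)$. The LLRER estimator $\widehat\mu(x;h)$ is the intercept $\beta_1$ in
\begin{equation}\label{fit}
\arg\min_{\beta_1,\beta_2}\sum_{j=1}^n \widehat W_jY_j^{-2}\{Y_j-\beta_1-\beta_2(X_j-x)\}^2K_h(X_j-x).
\end{equation}
Omitting the term $j=i$ gives $\widehat\mu_{-i}(x;h)$. The criterion of \citet{BO2020} is
\begin{equation}\label{CV}
\CV(h)=\frac1n\sum_{i=1}^n\{\widehat W_iY_i-\widehat\mu_{-i}(X_i;h)\}^2.
\end{equation}
We compare it with
\begin{equation}\label{RCV}
\RCV(h)=\frac1n\sum_{i=1}^n\widehat W_i\Big\{\frac{Y_i-\widehat\mu_{-i}(X_i;h)}{Y_i}\Big\}^2.
\end{equation}
Let $\hh$ and $\check h$ minimize $\CV$ and $\RCV$, respectively, over an interval $\Hn$. We shall see that, with probability tending to one, all the fits are well defined and continuous in $h\in\Hn$. Their definition outside this event is immaterial.

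With $r_2=\mu_2f$, the mean squared relative prediction error of $\widehat\mu(\cdot;h)$ exceeds that of $\mu$ by
\[
\Rk(h)=\int\{\widehat\mu(x;h)-\mu(x)\}^2r_2(x)\,dx.
\]
This is our measure of performance.

\begin{remark}
The solution of \eqref{fit} is the ratio of the sums $\widehat S_{2,2}\widehat S_{\ell,0}-\widehat S_{2,1}\widehat S_{\ell,1}$, $\ell=1,2$, studied in Section 5 of \citet{BO2020}. We do not use their convergence theorem. Its term $O(h^3)$ includes a factor $h^2$ which is common to the numerator and the denominator. By Lemma \ref{lem1} below, the smoothing bias has exact order $h^2$ at interior points where $\mu''\neq0$, as in \citet{Jones2008}.
\end{remark}

\begin{remark}\label{rem:loo}
One may also recompute $\Gb_n$ without $O_i$ when forming $\widehat\mu_{-i}$. All our results hold for both conventions; see Step 4 in the proof of Proposition \ref{prop2}.
\end{remark}

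\section{Hypotheses and main results}

Put
\[
D=m-\mu,\qquad v_\ell(x)=\frac1{\mu_2(x)^2}\,\E\Big[\frac{(T-\mu(x))^\ell}{T^4\,\Gb(T)}\Big|X=x\Big],\quad \ell=1,2.
\]
\begin{itemize}
\item[\bf H1] $\Hn=[\hl,\hu]$, where $\hu>0$ is fixed and $\hl=\hl_n$ satisfies $n\hl/(\log n)^3\to\infty$ and $\sqrt n\,\hl\log n\to0$.
\item[\bf H2] $K$ is a symmetric Lipschitz probability density, $K(0)>0$, and $K(t)+|K'(t)|\le c\,e^{-|t|}$ almost everywhere, for some $c$.
\item[\bf H3] $C$ is independent of $(T,X)$, $F$ and $G$ are continuous, $T$ is bounded away from zero, $\tau_F<\infty$ and $\Gb(\tau_F)>0$.
\item[\bf H4] $X$ takes its values in $[0,1]$. On this interval $f$ is positive, the functions $f,m,\mu_2,v_1,v_2$ are Lipschitz, and $\mu$ is twice continuously differentiable.
\item[\bf H5] For every $x\in[0,1]$, the law of $T$ given $X=x$ is not a point mass.
\end{itemize}

\subsection{Comments on the Hypotheses}

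Hypothesis H1 does not presuppose the right order of the bandwidth: $\hl$ may be as small as $(\log n)^4/n$. Hypothesis H2 covers the Gaussian and Epanechnikov kernels. Apart from continuity, H3 is the censoring framework of \citet{BO2020}, and it includes complete data. It does not ensure that $\Gb_n$ is uniformly root-$n$ consistent up to $\tau_F$, so we use a mean square bound instead (Lemma \ref{lem2}). Hypothesis H4 is a regularity condition, and H5 gives $D>0$ and $v_2>0$.

\subsection{Main results}

Let $\mu(x)+b_h(x)$ be the intercept of the population version of \eqref{fit}, which minimizes
\[
\int_0^1\{\mu(u)-\beta_1-\beta_2(u-x)\}^2K_h(u-x)r_2(u)\,du.
\]
Thus $b_h$ is the smoothing bias. Its effects on the relative and on the squared prediction error are
\[
J(h)=\int_0^1b_h^2\,r_2,\qquad M(h)=\int_0^1(b_h^2-2Db_h)f.
\]
Let $\kappa=\int t^2K(t)dt$, $k_0=\int K^2(t)dt$ and $k_1=\int(1+t^2/\kappa)K^2(t)dt$. The functions $J$ and $M$ are continuous, and Lemma \ref{lem1} gives, as $h\to0$,
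\begin{equation}\label{JM}
\frac{J(h)}{h^4}\to J_0:=\frac{\kappa^2}4\int_0^1(\mu'')^2r_2,\qquad
\frac{M(h)}{h^2}\to A:=-\kappa\int_0^1D\mu''f.
\end{equation}
We also need
\[
V=k_0\int_0^1\mu_2v_2,\qquad B=\int_0^1(k_0v_2+2k_1Dv_1),\qquad
\sigma^2=4\sum_{x\in\{0,1\}}D(x)^2v_2(x)f(x).
\]
For $s,y\ge0$, set $\kappa_j(s)=\int_{-s}^\infty t^jK(t)dt$ and
\[
L(s,y)=\frac{\kappa_2(s)-\kappa_1(s)(y-s)}{\kappa_0(s)\kappa_2(s)-\kappa_1(s)^2}\,K(y-s),\qquad
\psi(y)=\int_0^\infty L(s,y)\,ds-1.
\]
Here $L$ is the local linear boundary kernel, and $\psi(y)$ is the excess total weight received by an observation lying $y$ bandwidths from the boundary. With a Brownian motion $\mathbb W$, let $\Z$ be the continuous version of
\[
\Z(t)=\sigma\int_0^\infty\psi(y/t)\,d\mathbb W(y),\qquad t>0.
\]

\begin{theorem}\label{theo1}
Assume H1--H5. All conditions on $M$ below refer to the interval $(0,\hu]$.
\begin{itemize}
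\item[(i)] \emph{Inconsistency.} If $M$ takes a negative value, in particular if $A<0$, there is $c>0$ such that
\[
\PP\big(\hh\ge c,\ \Rk(\hh)\ge c\big)\to1.
\]
\item[(ii)] \emph{Collapse.} If $M\ge0$ and $B<0$, then $\hh/\hl\to1$ and $n\hl\,\Rk(\hh)\to V$ in probability.
\item[(iii)] \emph{Cube root limit.} If $M>0$, $A>0$ and $B>0$, then
\[
\big(n^{1/3}\hh,\ n^{2/3}\Rk(\hh)\big)\xrightarrow{\ \mathcal D\ }(\Theta,V/\Theta),\qquad
\Theta=\arg\min_{t>0}\Big\{At^2+\frac Bt+\Z(t)\Big\}.
\]
The minimizer $\Theta$ is almost surely unique, and its law is not a point mass.
\item[(iv)] \emph{Straight lines.} If $\mu$ is affine and $B>0$, then $1/\hh=O_P(1)$ and $\Rk(\hh)=O_P(\log n/n)$.
\end{itemize}
\end{theorem}

Only borderline cases are left out. They have $M\ge0$, together with $B=0$, or $A=0$, or $M(h)=0$ for some $h>0$. The next theorem needs no sign condition. It assumes that no fixed bandwidth reproduces $\mu$ exactly:
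\begin{equation}\label{N}
J(h)>0\quad\text{for all }h\in(0,\hu].
\end{equation}
This forces $\mu$ to be non-affine, so that $J_0>0$. Conversely, by \eqref{JM}, every non-affine $\mu$ satisfies \eqref{N} if $\hu$ is small enough.

A strictly convex or strictly concave $\mu$ satisfies \eqref{N} for every $\hu$. Indeed, the residual of the population fit at $x=0$ is orthogonal to all affine functions for the weight $K_hr_2$. If it were strictly convex and vanished at $0$, it would have the sign of $u-u_0$ on $(0,1)$ for some $u_0$, which contradicts orthogonality. Hence $b_h(0)\ne0$. The concave case is the same.

\begin{theorem}\label{theo2}
Assume H1--H5 and \eqref{N}. Let $h_n^*=\{V/(4J_0n)\}^{1/5}$ and $\Rk^*=\inf_{\Hn}\Rk$.
\begin{itemize}
\item[(i)] In probability,
\[
n^{4/5}\Rk^*\to\tfrac54V^{4/5}(4J_0)^{1/5},\qquad \check h/h_n^*\to1,\qquad \Rk(\check h)/\Rk^*\to1.
\]
\item[(ii)] The ratio $\Rk(\hh)/\Rk^*$ does not tend to $1$ in probability. If $A\ne0$, then $\Rk^*/\Rk(\hh)=O_P(n^{-2/15})$.
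\end{itemize}
\end{theorem}

Both theorems follow from decompositions which hold uniformly over $\Hn$. Let $\iota=\sup|\mu''|$ and
\[
\gamma=\gamma_n(h)=\sqrt{\frac{\log n}{nh}},\qquad
\varrho_n(h)=\frac{\log n}{\sqrt n}\Big(\iota h^2+\frac1{\sqrt{nh}}\Big)+\gamma^3.
\]
A statement such as $\Psi_n(h)=O_P(\varrho_n(h))$ always means that $\sup_{\Hn}|\Psi_n|/\varrho_n=O_P(1)$. Put $\lambda_n(h)=\iota^2h^4+(nh)^{-1}+n^{-4/5}$. Since $n^{-1/2}\lambda_n^{1/2}\le n^{-1/10}\lambda_n$, Hypothesis H1 gives
\begin{equation}\label{rho}
\sup_{\Hn}\varrho_n/\lambda_n\to0,\qquad n\hl\,\sup_{\Hn}\varrho_n\to0.
\end{equation}
Note also that $n^{-4/5}\le h^4+(nh)^{-1}$ for every $h$. The three propositions below assume H1--H5.

\begin{prop}\label{prop1}
We have $\displaystyle\Rk(h)=J(h)+\frac V{nh}+O_P(\varrho_n(h))$.
\end{prop}

\begin{prop}\label{prop2}
There are random variables $\Gamma_n,\Gamma_n'$ which do not depend on $h$ such that, with $Z_n$ defined in \eqref{Zn},
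\begin{align*}
\RCV(h)&=\Gamma_n'+J(h)+\frac V{nh}+O_P(\varrho_n(h)),\\
\CV(h)&=\Gamma_n+M(h)+\frac B{nh}+\frac{Z_n(h)}{\sqrt n}+O_P(\varrho_n(h)).
\end{align*}
\end{prop}

\begin{prop}\label{prop3}
Let $(\eta_n)$ be a positive sequence.
\begin{itemize}
\item[(a)] $Z_n(h)=O_P(\eta_n^{1/2}+h\eta_n^{-1/2})$.
\item[(b)] If $\eta_n\to0$ and $\eta_n/\hl\to\infty$, then $\eta_n^{-1/2}Z_n(\eta_n\,\cdot)$ converges weakly to $\Z$, for the topology of uniform convergence on compact subsets of $(0,\infty)$.
\item[(c)] $\mathrm{Var}(\Z(t)-\Z(s))>0$ for $s\ne t$. Almost surely, $\inf_t\Z(t)<0$ and $\sup_t|\Z(t)|/(1+t)<\infty$.
\end{itemize}
\end{prop}

\section{Numerical examples}

We evaluate the conditions of Theorem \ref{theo1} by direct calculation; no simulation is involved. Let $T=\vartheta(X)\mathcal E$, where $\vartheta$ is positive and twice continuously differentiable. The error $\mathcal E$ is independent of $X$, has a continuous law and is bounded away from $0$ and $\infty$. We take $X$ uniform and $G$ Lipschitz with $\Gb(\tau_F)>0$. Then H3--H5 hold, and $\mu$, $m$ and $D$ are positive multiples of $\vartheta$.

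\subsection{Effect of curvature}
Since $D>0$, every convex non-affine $\mu$ has $A<0$. This applies to the accelerated failure time model $\log T=\beta X+\log\mathcal E$ with $\beta\neq0$. In this model the estimator tuned by \eqref{CV} is inconsistent, whatever the censoring and however small the noise.

For $\vartheta(x)=\sqrt{1+x}$ we have $A>0$, hence $M>0$ if $\hu$ is small enough. We keep this curve and such an $\hu$ below. The outcome then depends on the sign of $B$.

\subsection{Effect of dispersion}
Suppose there is no censoring. From $\E[T^{-2}(T-\mu)|X]=0$ we get
\[
\E[T^{-4}(T-\mu)|X]=\E[T^{-2}(T-\mu)(T^{-2}-\mu^{-2})|X]=-\mu^{-2}\,\E[T^{-4}(T-\mu)^2(T+\mu)|X].
\]
Therefore
\[
B=2k_1\int_0^1\frac1{\mu_2^2}\,\E\Big[\frac{(T-\mu)^2}{T^4}\Big\{\frac{k_0}{2k_1}-\frac D\mu\Big(1+\frac T\mu\Big)\Big\}\Big|X=x\Big]dx.
\]
The constant $k_0/(2k_1)$ is $1/3$ for the Gaussian kernel and $7/24$ for the Epanechnikov kernel. For both kernels and any uncensored model, $B<0$ as soon as $m\ge\frac43\mu$ everywhere.

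If $\mathcal E$ is uniform on $[1,q]$, then $m/\mu=(q^2-1)/(2q\log q)$. For $q=2$ we find $D/\mu\approx0.082$ and $1+T/\mu<2.45$. Hence $B>0$ and the cube root limit holds. For $q=4$ we find $m/\mu\approx1.353$, and the bandwidth collapses. With $\hl=(\log n)^4/n$, the risk then decreases only like $(\log n)^{-4}$.

\subsection{Effect of outliers}
\citet{BO2020} create outliers by multiplying $5\%$ of the responses by $25$ or more. If each lifetime is multiplied by $25$ with probability $0.05$, the ratio $m/\mu$ is multiplied by $2.2\times0.95008/0.952\approx2.196$. Without censoring, such a contamination always gives $B<0$.

\subsection{Effect of censoring}
The function $M$ does not depend on $G$, but $B$ does:
\[
B=\int_0^1\frac1{\mu_2^2}\,\E\Big[\frac{(T-\mu)\{k_0(T-\mu)+2k_1D\}}{T^4\,\Gb(T)}\Big|X=x\Big]dx.
\]
The quantity in brackets is positive when $T>\mu$. In the example with $q=4$ we have $\mu<3$. Let $\Gb=1$ on $[0,3]$ and $\Gb=\epsilon$ on $[3.5,\tau_F]$. Then $B\to+\infty$ as $\epsilon\to0$. Censoring can thus move a model from case (ii) to case (iii).

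\section{Proofs and auxiliary results}

We write $a\lesssim b$ when $a\le cb$ for a constant $c$ depending only on the model, $K$ and $\hu$. To obtain uniformity in $h$, we bound functions together with their derivatives. The notation $\phi_h=O^*(s_h)$ means that $\phi_h$ is locally Lipschitz in $h$ and that
\[
|\phi_h|+|h\,\partial_h\phi_h|\lesssim s_h,\qquad 0<h\le\hu,
\]
the derivative being taken almost everywhere. Such bounds can be multiplied, and integrated with respect to the other variables.

Let $e_1=(1,0)^\top$, $z=z(x,u)=(1,(u-x)/h)^\top$ and
\[
S_h(x)=\int_0^1K_h(u-x)zz^\top r_2(u)du,\qquad
\beta_h(x)=S_h(x)^{-1}\int_0^1K_h(u-x)z\,\mu(u)r_2(u)du,
\]
so that $b_h=e_1^\top\beta_h-\mu$. Define the equivalent kernel $L_h(x,u)=e_1^\top S_h(x)^{-1}zK_h(u-x)$ and two envelopes,
\[
\chi_h(u)=h^{-1}e^{-|u|/(2h)},\qquad \omega_h(x)=h+e^{-x/(4h)}+e^{-(1-x)/(4h)}.
\]
By H2, $K_h(u-x)|z|^k=O^*(\chi_h(u-x))$ for each fixed $k$. Moreover,
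\begin{equation}\label{env}
\int_0^1(\omega_h+\omega_h^2)\lesssim h,\qquad \int_0^1\omega_h(x)\chi_h(u-x)dx\lesssim\omega_h(u).
\end{equation}
If $q$ is Lipschitz and $\mathcal K(t)=t^jK(t)^l$ with integers $j\ge0$, $l\ge1$, then
\begin{equation}\label{conv}
\frac1h\int_0^1\mathcal K\Big(\frac{u-x}h\Big)q(u)du=\int_{-x/h}^{(1-x)/h}\mathcal K(t)q(x+ht)dt=q(x)\int\mathcal K+O^*(\omega_h(x)).
\end{equation}
Indeed $q(x+ht)-q(x)=O^*(h|t|)$, while the omitted tails and the endpoint terms produced by $h\partial_h$ are bounded by the exponentials in $\omega_h$.

\begin{lemma}\label{lem1}
Uniformly in $x,u\in[0,1]$,
\[
S_h(x)^{-1}=r_2(x)^{-1}\mathrm{diag}(1,1/\kappa)+O^*(\omega_h(x)),\qquad
\mu(u)-z^\top\beta_h(x)=O^*(\iota h^2|z|^2).
\]
In particular $b_h=O^*(\iota h^2)$. For $0<x<1$, $b_h(x)/h^2\to\kappa\mu''(x)/2$ as $h\to0$.
\end{lemma}

\begin{proof}
For a fixed small $c>0$, the range of the middle integral in \eqref{conv} contains $[0,c]$ or $[-c,0]$, where $K\ge K(0)/2$. Hence $S_h(x)^{-1}$ is bounded. By \eqref{conv}, $S_h(x)=r_2(x)\mathrm{diag}(1,\kappa)+O^*(\omega_h(x))$, and the first claim follows by inversion. Next,
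\[
\beta_h(x)=\binom{\mu(x)}{h\mu'(x)}+S_h(x)^{-1}\int_0^1K_h(u-x)z\{\mu(u)-\mu(x)-\mu'(x)(u-x)\}r_2(u)du.
\]
The expression in braces is free of $h$ and at most $\iota(u-x)^2/2$ in absolute value. So the last term is $O^*(\iota h^2)$, which gives the second claim. The limit follows from Taylor's formula and dominated convergence.
\end{proof}

Put $w_j=W_jY_j^{-2}$, $\widehat w_j=\widehat W_jY_j^{-2}$, $\theta_j=\widehat w_j-w_j$ and $\varepsilon_j=\delta_j(Y_j-\mu(X_j))$. By H3, $w_j$ and $\varepsilon_j$ are bounded, and
\begin{equation}\label{cond}
\E[w_j|X_j]=\mu_2(X_j),\qquad \E[w_j\varepsilon_j|X_j]=0,\qquad \E[w_j^2\varepsilon_j^\ell|X_j]=(\mu_2^2v_\ell)(X_j).
\end{equation}

\begin{lemma}\label{lem2}
We have $\max_j\widehat W_j=O_P(1)$ and $\sum_j\theta_j^2=O_P(1)$, hence $n^{-1}\sum_j|\theta_j|=O_P(n^{-1/2})$. If $\eta_n\to0$, then $\sum_j\omega_{\eta_n}(X_j)\theta_j^2=o_P(1)$.
\end{lemma}

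\begin{proof}
We use the counting process calculus of \citet{Gill1980}. Let $\Lambda=-\log\Gb$ and $\Xi_n=1/\Gb_n(\max_jY_j-)$. Then $\log\Xi_n\le2\sum_k(1-\delta_k)/R_k$. The last sum is the Nelson--Aalen estimator of $\Lambda(\tau_F)$, whose expectation is at most $\Lambda(\tau_F)$. Thus $\max_j\widehat W_j\le\Xi_n=O_P(1)$. Moreover,
\[
|\theta_j|\lesssim\Xi_n|\theta_j^\circ|,\qquad \theta_j^\circ=\delta_j\{\Gb_n(Y_j-)/\Gb(Y_j)-1\}.
\]
Condition on $O_j$, with $\delta_j=1$ and $Y_j=t$. Among the other observations, let $N(s)$ be the number censored by time $s$ and $R(s)$ the number at risk. Then $\mathcal M=N-\int R\,d\Lambda$ is a martingale with predictable variation $\int R\,d\Lambda$. For $s<t$ we have $d\Gb_n(s)=-\Gb_n(s-)dN(s)/(1+R(s))$, so
\[
\theta_j^\circ=\int_{[0,t)}\frac{\Gb_n(s-)}{\Gb(s)}\,\frac{d\Lambda(s)-d\mathcal M(s)}{1+R(s)}.
\]
Since $R(s)$ is binomial, $\E(1+R(s))^{-1}\le\{n\overline F(s)\Gb(s)\}^{-1}$. The Cauchy--Schwarz inequality for the first integral and the martingale isometry for the second give
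\[
\E[(\theta_j^\circ)^2|O_j]\lesssim\int_0^t\E\frac1{1+R(s)}\,d\Lambda(s)\lesssim\frac1n\int_0^t\frac{dG(s)}{\overline F(s)}.
\]
By Fubini's theorem, for any bounded $\phi\ge0$,
\[
\E\sum_j\phi(X_j)(\theta_j^\circ)^2\lesssim\int_{[0,\tau_F)}\E[\phi(X)|T>s]\,dG(s).
\]
Take $\phi=1$, and then $\phi=\omega_{\eta_n}$. In the second case the bound tends to zero by dominated convergence.
\end{proof}

With $z_j=z(x,X_j)$, define
\begin{align*}
U_j(x)&=S_h(x)^{-1}K_h(X_j-x)z_jw_j\{Y_j-z_j^\top\beta_h(x)\},\\
P_j(x)&=S_h(x)^{-1}K_h(X_j-x)z_jz_j^\top w_j-I.
\end{align*}
Both are centered, by \eqref{cond}, and both $U_j$ and $P_j+I$ are $O^*(\chi_h(X_j-x))$. Lemma \ref{lem1} gives
\begin{equation}\label{Uj}
U_j(x)=S_h(x)^{-1}K_h(X_j-x)z_jw_j\varepsilon_j+O^*(\iota h^2\chi_h(X_j-x)).
\end{equation}
Inserting the expansion of $S_h^{-1}$ and using \eqref{cond} and \eqref{conv}, we obtain
\begin{equation}\label{mom}
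\E(e_1^\top U_j(x))^2=\frac{k_0v_2(x)+O(\omega_h(x))}{hf(x)},\qquad
\E\,e_1^\top P_j(x)U_j(x)=\frac{k_1v_1(x)+O(\omega_h(x))}{hf(x)}.
\end{equation}
The factor $1+t^2/\kappa$ in $k_1$ comes from $z_j^\top S_h^{-1}z_j$.

Let $\mathcal I$ be the whole sample or the sample without one observation. Denote by $\overline U(x)$ and $\overline P(x)$ the averages over $j\in\mathcal I$, and put $p_h(x)=n^{-1}\sum_{j=1}^n\chi_h(X_j-x)|\theta_j|$.

\begin{lemma}\label{lem3}
Uniformly in $x$, $h\in\Hn$ and $\mathcal I$, we have $|\overline U|+|\overline P|+p_h=O_P(\gamma)$, and the estimator computed from $\mathcal I$ equals
\[
\mu+b_h+e_1^\top(\overline U-\overline P\,\overline U)+\nu+O_P(\gamma^3),
\]
where
\[
\nu(x)=\frac1{|\mathcal I|}\sum_{j\in\mathcal I}L_h(x,X_j)\theta_j\varepsilon_j+O_P\big((\iota h^2+\gamma)p_h(x)\big)=O_P(p_h(x)).
\]
Moreover, $\int_0^1p_h+n^{-1}\sum_ip_h(X_i)=O_P(n^{-1/2})$.
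\end{lemma}

\begin{proof}
Let $\Phi(O_j;x,h)$ satisfy $|\Phi|\lesssim1/h$ and $\E|\Phi|\lesssim1$, and be Lipschitz on $[0,1]\times\Hn$ with a constant polynomial in $n$. At each point, Bernstein's inequality bounds the probability that its sample mean deviates by more than $k\gamma$ by $2n^{-ck}$, for $k\ge1$ and $n$ large. A union bound over a grid of polynomial size gives
\begin{equation}\label{bern}
\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\Phi(O_j;x,h)-\E\Phi(O_1;x,h)=O_P(\gamma)
\end{equation}
uniformly in $x$ and $h$. It is also uniform in $\mathcal I$, because deleting a term changes the average by $O(1/(nh))$.

Applied to $U_j$, $P_j$ and $\chi_h(X_j-x)$, this yields $|\overline U|+|\overline P|=O_P(\gamma)$ and $n^{-1}\sum_j\chi_h(X_j-x)=O_P(1)$. The last assertion of the lemma follows by exchanging the order of summation and using Lemma \ref{lem2}. Also, by the Cauchy--Schwarz inequality, $p_h(x)^2\le O_P(1)(nh)^{-1}\sum_j\theta_j^2=O_P(\gamma^2)$.

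Let $U^\#$ and $P^\#$ be the changes in $\overline U$ and $\overline P$ when $w_j$ is replaced by $\widehat w_j$. Both are $O(p_h)$. Thus, with probability tending to one, all the matrices $I+\overline P+P^\#$ are within $1/2$ of $I$. By the normal equations, the fitted coefficient of $z$ minus $\beta_h$ is
\[
(I+\overline P+P^\#)^{-1}(\overline U+U^\#)=(I+\overline P)^{-1}\overline U+U^\#+O_P(\gamma p_h).
\]
The first term on the right is $\overline U-\overline P\,\overline U+O_P(\gamma^3)$. The expression of $e_1^\top U^\#$ is obtained as in \eqref{Uj}.
\end{proof}

Call a random function $\Psi_n$ \emph{small} if, with $\|\cdot\|_2$ the $L^2(\PP)$ norm,
\[
\|\Psi_n(h)\|_2+\|h\Psi_n'(h)\|_2\lesssim\frac{\iota h^2}{\sqrt n}+\frac1{n\sqrt h},\qquad 1/n\le h\le\hu.
\]
Applying \eqref{sob} on the $O(\log n)$ dyadic intervals which cover $\Hn$ shows that a small function is $O_P(\varrho_n(h))$. Centering and degeneracy of a kernel are preserved by $h\partial_h$. Hence, by \eqref{ustat}, the following are small:
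\begin{itemize}
\item[(S1)] an average of $n$ independent centered terms which are $O^*(\iota h^2+(nh)^{-1})$;
\item[(S2)] a degenerate $U$-statistic of order $k=2$ or $3$ whose kernel $\phi$ satisfies $\E\phi^2+\E(h\partial_h\phi)^2\lesssim h^{1-k}$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop1}]
By Lemma \ref{lem3},
\[
\Rk(h)=\int_0^1(b_h+e_1^\top\overline U)^2r_2+O_P\big((\iota h^2+\gamma)(\gamma^2+n^{-1/2})\big),
\]
and the remainder is $O_P(\varrho_n(h))$. The integral equals
\[
J(h)+\frac2n\sum_j\int b_h\,e_1^\top U_j\,r_2+\frac1{n^2}\sum_j\int(e_1^\top U_j)^2r_2+\frac1{n^2}\sum_{j\ne k}\int(e_1^\top U_j)(e_1^\top U_k)r_2.
\]
The second term is small by (S1). By \eqref{mom} and \eqref{env}, the third has mean $V/(nh)+O(1/n)$, and its centered version is small by (S1). The kernel of the fourth is degenerate and is $O^*((\chi_h*\chi_h)(X_j-X_k))$, so (S2) applies.
\end{proof}

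\begin{proof}[Proof of Proposition \ref{prop2}]
Let $\Delta_i=\widehat\mu_{-i}(X_i;h)-\mu(X_i)$. Up to a term free of $h$, both criteria have the form
\[
Q(h)=\frac1n\sum_i(\widehat a_i\Delta_i^2-2\widehat\xi_i\Delta_i),\qquad
(\widehat a_i,\widehat\xi_i)=\begin{cases}(1,\ \widehat W_iY_i-\mu(X_i))&\text{for }\CV,\\ (\widehat w_i,\ \widehat w_i\varepsilon_i)&\text{for }\RCV.\end{cases}
\]
Let $(a_i,\xi_i)$ be the bounded variables obtained with $W_i$ in place of $\widehat W_i$, and let $(\alpha,d)(X_i)$ be their conditional means. Then $(\alpha,d)=(1,D)$ for $\CV$ and $(\alpha,d)=(\mu_2,0)$ for $\RCV$. Put
\[
g_h(u)=\int_0^1d(x)f(x)L_h(x,u)\,dx.
\]
We write $\overline U_i,\overline P_i$ for the averages over $j\ne i$, evaluated at $X_i$.

\medskip\noindent\textit{Step 1: the Kaplan--Meier weights.}
Let $\Delta_i^0=b_h(X_i)+e_1^\top(\overline U_i-\overline P_i\overline U_i)$ and $Q^0=n^{-1}\sum_i\{a_i(\Delta_i^0)^2-2\xi_i\Delta_i^0\}$. We have $|\widehat a_i-a_i|+|\widehat\xi_i-\xi_i|\lesssim|\theta_i|$, and both $\Delta_i$ and $\Delta_i^0$ are $O_P(\iota h^2+\gamma)$. Since $n^{-1/2}(\iota h^2+\gamma)\lesssim\varrho_n(h)$, Lemmas \ref{lem2} and \ref{lem3} give
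\[
Q=Q^0-\frac2n\sum_j\theta_j\varepsilon_j\Big\{\frac1{n-1}\sum_{i\ne j}\xi_iL_h(X_i,X_j)\Big\}+O_P(\varrho_n(h)).
\]
By \eqref{bern} with $\Phi(O_i;x,h)=\xi_iL_h(X_i,x)$, the expression in braces is $g_h(X_j)+O_P(\gamma)$. Hence
\begin{equation}\label{step1}
Q=Q^0-\frac2n\sum_jg_h(X_j)\theta_j\varepsilon_j+O_P(\varrho_n(h)).
\end{equation}
With $\xi_{i,h}=\xi_i-a_ib_h(X_i)$, we expand $Q^0=Q_1-2Q_2+Q_3+O_P(\gamma^3)$, where
\begin{gather*}
Q_1=\frac1n\sum_i\{a_ib_h(X_i)^2-2\xi_ib_h(X_i)\},\qquad Q_2=\frac1n\sum_i\xi_{i,h}\,e_1^\top\overline U_i,\\
Q_3=\frac1n\sum_i\{a_i(e_1^\top\overline U_i)^2+2\xi_{i,h}\,e_1^\top\overline P_i\overline U_i\}.
\end{gather*}

\noindent\textit{Step 2: the terms $Q_1$ and $Q_2$.}
The mean of $Q_1$ is $\int(\alpha b_h^2-2db_h)f$, that is, $M(h)$ for $\CV$ and $J(h)$ for $\RCV$. Its centered version is small by (S1).

The term $Q_2$ is the average over $i\ne j$ of $\xi_{i,h}e_1^\top U_j(X_i)=O^*(\chi_h(X_j-X_i))$. This kernel has mean zero given $O_i$. By \eqref{Uj}, its mean given $O_j$ is
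\[
\pi_h(O_j)=\int_0^1(d-\alpha b_h)f\,e_1^\top U_j=g_h(X_j)w_j\varepsilon_j+O^*(\iota h^2).
\]
Both $\pi_h(O_j)$ and $g_h(X_j)w_j\varepsilon_j$ are centered, so (S1) applies to their difference. The kernel minus $\pi_h(O_j)$ satisfies (S2). Therefore
\begin{equation}\label{step2}
Q_2=\frac1n\sum_jg_h(X_j)w_j\varepsilon_j+O_P(\varrho_n(h)).
\end{equation}

\noindent\textit{Step 3: the term $Q_3$.}
We have $Q_3=n^{-1}(n-1)^{-2}\sum_i\sum_{j,k\ne i}\phi_{ijk}$, with
\[
\phi_{ijk}=a_i\,e_1^\top U_j(X_i)\,e_1^\top U_k(X_i)+2\xi_{i,h}\,e_1^\top P_j(X_i)U_k(X_i)
=O^*\big(\{1+\chi_h(X_j-X_i)\}\chi_h(X_k-X_i)\big).
\]
Suppose first that $j\neq k$. Integrating out either $O_j$ or $O_k$ gives zero. Hence
\[
\overline\phi_{jk}=\E[\phi_{ijk}|O_j,O_k]=O^*\big(1+(\chi_h*\chi_h)(X_j-X_k)\big)
\]
is degenerate of order $2$, and $\phi_{ijk}-\overline\phi_{jk}$ is degenerate of order $3$. Both satisfy (S2), so these terms are small.

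The terms with $j=k$ form the average over $i\ne j$ of $\phi_{ijj}/(n-1)=O^*((nh)^{-1}\chi_h(X_j-X_i))$. The conditional means of this kernel given $O_i$ and given $O_j$ are $O^*((nh)^{-1})$, and its degenerate part satisfies (S2). So the average differs from its mean by a small function. By \eqref{mom} and \eqref{env},
\begin{equation}\label{step3}
Q_3=\frac1{nh}\int_0^1(k_0\alpha v_2+2k_1dv_1)+O_P(\varrho_n(h)).
\end{equation}
The integral is $B$ for $\CV$ and $V$ for $\RCV$.

We now add \eqref{step1}--\eqref{step3}. The only random term left is $-2n^{-1}\sum_jg_h(X_j)\widehat w_j\varepsilon_j$. It vanishes for $\RCV$. For $\CV$, let $g_0=D/\mu_2$. Up to a quantity free of $h$, this term is $n^{-1/2}Z_n(h)$, where
\begin{equation}\label{Zn}
Z_n(h)=-\frac2{\sqrt n}\sum_{j=1}^n(g_h-g_0)(X_j)\,\widehat w_j\varepsilon_j.
\end{equation}
This proves both expansions.

\medskip\noindent\textit{Step 4: the convention of Remark \ref{rem:loo}.}
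We have $\widehat W_j=\delta_j\prod_kR_k/(R_k-1)$, the product being over the censored $k$ with $Y_k<Y_j$. Let $i\ne j$ and $r=\max(R_i,R_j)\ge2$. Deleting $O_i$ multiplies each factor with $R_k>r$ by $(R_k-1)^2/\{R_k(R_k-2)\}$, and may remove one factor $r/(r-1)$. Since $\prod_{l>r}(l-1)^2/\{l(l-2)\}=r/(r-1)$, the weight changes by at most $2\widehat W_j/r$.

The averages in the normal equations therefore change by $O_P(\min\{1/R_i,\gamma^2\})$, and so does $\Delta_i$. The criteria change by $O_P(n^{-1}\sum_i1/R_i)=O_P(\log n/n)$, which is $O_P(\varrho_n(h))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop3}]
Here $d=D$. By Lemma \ref{lem1},
\[
L_h(x,u)=K_h(u-x)/r_2(x)+O^*(\omega_h(x)\chi_h(u-x)).
\]
As $Df/r_2=g_0$ is Lipschitz, \eqref{env} and \eqref{conv} give
\begin{equation}\label{gh}
(g_h-g_0)(u)=O^*(\omega_h(u)).
\end{equation}
Let $\widetilde Z_n$ be \eqref{Zn} with $w_j$ in place of $\widehat w_j$. It is a sum of independent centered terms, so
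\begin{equation}\label{Zt}
\|\widetilde Z_n(h)\|_2+\|h\widetilde Z_n'(h)\|_2\lesssim\sqrt h.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{bern} applied to $\omega_h(X_j)/h$,
\begin{equation}\label{Zd}
|Z_n(h)-\widetilde Z_n(h)|\lesssim\frac1{\sqrt n}\sum_j\omega_h(X_j)|\theta_j|\le O_P(\sqrt h)\Big(\sum_j\omega_h(X_j)\theta_j^2\Big)^{1/2}.
\end{equation}

(a) By Lemma \ref{lem2}, the bound \eqref{Zd} is $O_P(\sqrt h)$, and $\sqrt h\le\eta_n^{1/2}+h\eta_n^{-1/2}$. By \eqref{Zt} and \eqref{sob}, with $t_k=2^{-k}\hu$,
\[
\E\sup_{h\le\hu}\frac{|\widetilde Z_n(h)|}{\eta_n^{1/2}+h\eta_n^{-1/2}}\lesssim\sum_{k\ge0}\min\big\{(t_k/\eta_n)^{1/2},(\eta_n/t_k)^{1/2}\big\}\lesssim1.
\]

(b) Since $\omega_h$ increases with $h$, Lemma \ref{lem2} shows that \eqref{Zd} is $o_P(\eta_n^{1/2})$ uniformly for $h\le k\eta_n$, for each fixed $k$. It remains to study $\eta_n^{-1/2}\widetilde Z_n(\eta_n\,\cdot)$. By \eqref{Zt}, its increment between $s$ and $t$ has $L^2$ norm $\lesssim|\sqrt t-\sqrt s|$. Kolmogorov's criterion gives tightness on compact subsets of $(0,\infty)$. Its covariance is
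\begin{equation}\label{cov}
\frac4{\eta_n}\int_0^1(g_{\eta_ns}-g_0)(g_{\eta_nt}-g_0)\,\mu_2^2v_2f.
\end{equation}
For fixed $x,y\ge0$, we have $S_h(hx)\to r_2(0)(\kappa_{i+j}(x))_{i,j=0,1}$ as $h\to0$. Hence $hL_h(hx,hy)\to L(x,y)/r_2(0)$, and this function is $\lesssim e^{-|y-x|/2}$ in absolute value. Dominated convergence gives
\[
(g_h-g_0)(hy)\to g_0(0)\psi(y),\qquad\text{and likewise}\qquad (g_h-g_0)(1-hy)\to g_0(1)\psi(y).
\]
In particular $|\psi(y)|\lesssim e^{-y/4}$, by \eqref{gh}.

Split \eqref{cov} at $1/2$ and substitute $u=\eta_ny$ or $u=1-\eta_ny$. On the range $y\le1/(2\eta_n)$, \eqref{gh} bounds the integrand by a multiple of $(1+y)^{-2}$. So \eqref{cov} tends to $\sigma^2\int_0^\infty\psi(y/s)\psi(y/t)dy$, which is the covariance of $\Z$. The summands are $O((n\eta_n)^{-1/2})=o(1)$, and Lindeberg's theorem gives convergence of the finite-dimensional laws. This proves (b), and shows that $\Z$ has a continuous version.

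(c) We first show that $\psi$ is not null. By construction $\int_0^\infty L(s,y)dy=1$ and $\int_0^\infty L(s,y)(y-s)dy=0$. The function $\mathfrak b(s)=\int_0^\infty L(s,y)(y-s)^2dy$ is bounded and tends to $\kappa$ as $s\to\infty$. Therefore, as $p\downarrow0$,
\begin{align*}
\int_0^\infty\psi(y)e^{-py}dy&=\int_0^\infty e^{-ps}\int_0^\infty L(s,y)\{e^{-p(y-s)}-1+p(y-s)\}\,dy\,ds\\
&=\int_0^\infty e^{-ps}\Big\{\frac{p^2}2\mathfrak b(s)+O(p^3)\Big\}ds=\frac{\kappa p}2+o(p).
\end{align*}
Thus $\int\psi^2>0$. The variance $\sigma^2t\int\psi^2$ of $\Z(t)$ is strictly increasing in $t$, so no increment is degenerate.

The correlation of $\Z(s)$ and $\Z(t)$ is $O(\sqrt{s/t})$, since $\psi$ is bounded and integrable. Evaluating $\Z$ at $t,t^2,\dots,t^k$ and letting $t\to\infty$ gives $\PP(\inf\Z\ge0)\le2^{-k}$ for every $k$. Finally, (a) with $\eta_n=n^{-1/3}$ says that $\eta_n^{-1/2}|Z_n(\eta_nt)|\le O_P(1)(1+t)$, and by (b) this bound passes to $\Z$.
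\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}]
Proposition \ref{prop3}(a) with $\eta_n=1$ gives $\sup_{\Hn}|Z_n|=O_P(1)$. With Proposition \ref{prop2}, H1 and \eqref{rho}, this yields
\begin{equation}\label{crude}
\sup_{\Hn}\Big|\CV(h)-\Gamma_n-M(h)-\frac B{nh}\Big|=o_P\Big(\frac1{n\hl}\Big).
\end{equation}

(i) By \eqref{crude}, $M(\hh)\to\inf M<0$ in probability. Since $|M(h)|\lesssim h^2$, the bandwidth $\hh$ stays away from zero. So does $J(\hh)$, because $-M(h)\le2\int Db_hf\lesssim J(h)^{1/2}$. Proposition \ref{prop1} concludes.

(ii) We have $n\hl M(\hl)\lesssim n\hl^3\to0$. From $\CV(\hh)\le\CV(\hl)$, $M\ge0$ and \eqref{crude}, we get $B\hl/\hh\le B+o_P(1)$. As $B<0$ and $\hh\ge\hl$, this means that $\hh/\hl\to1$. The limit of the risk follows from Proposition \ref{prop1} and \eqref{rho}.

(iii) For $t\in n^{1/3}\Hn$, let
\[
\Y_n(t)=n^{2/3}\{\CV(n^{-1/3}t)-\Gamma_n\}.
\]
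By Proposition \ref{prop2} and \eqref{rho}, uniformly in $t$,
\begin{equation}\label{Yn}
\Y_n(t)=n^{2/3}M(n^{-1/3}t)+\frac Bt+n^{1/6}Z_n(n^{-1/3}t)+o_P\Big(t^2+\frac1t\Big).
\end{equation}
By \eqref{JM} and Proposition \ref{prop3}(b), $\Y_n$ converges weakly on compact sets to $\Y(t)=At^2+B/t+\Z(t)$. The assumptions give $M(h)\ge ch^2$ on $(0,\hu]$. So, by Proposition \ref{prop3}(a), with probability tending to one,
\[
\Y_n(t)\ge c'(t^2+1/t)-O_P(1)(1+t)\quad\text{for all }t\in n^{1/3}\Hn.
\]
Since $\Y_n(1)=O_P(1)$, the minimizer $n^{1/3}\hh$ is tight in $(0,\infty)$.

By Proposition \ref{prop3}(c), $\Y$ tends to $+\infty$ at both ends of $(0,\infty)$, so it has a minimizer. By A.3 in the Appendix, this minimizer $\Theta$ is unique and $n^{1/3}\hh\to\Theta$ in law. Proposition \ref{prop1} gives $n^{2/3}\Rk(\hh)=V/(n^{1/3}\hh)+o_P(1)$. If $\Theta$ were equal to a constant $t_0$, the non-degenerate Gaussian variable $\Y(2t_0)-\Y(t_0)$ would be almost surely non-negative, which is impossible.

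(iv) Here $\iota=0$ and $M=J=0$. It suffices to prove that $\PP(\hh\le\eta_n)\to0$ for every sequence $\eta_n\to0$, and we may suppose $\eta_n\ge n^{-1/4}$. Put $s_n=\eta_n^{1/2}$ and $\mathcal C_n(h)=(n/s_n)^{1/2}\{\CV(h)-\Gamma_n\}$. By \eqref{rho}, uniformly on $\Hn$,
\[
\mathcal C_n(h)=\Big(\frac n{s_n}\Big)^{1/2}\frac{B+o_P(1)}{nh}+s_n^{-1/2}Z_n(h)+o_P(1).
\]
Since $B>0$ and $\sup_{h\le\eta_n}|Z_n(h)|=O_P(s_n)$, we have $\inf_{h\le\eta_n}\mathcal C_n(h)\ge-o_P(1)$. On the other hand $ns_n^3\to\infty$, so $\mathcal C_n(s_n\,\cdot)$ converges weakly to $\Z$. Hence, for every $k$,
\[
\limsup_n\PP(\hh\le\eta_n)\le\PP\Big(\min_{[1/k,k]}\Z\ge0\Big).
\]
The right-hand side tends to zero as $k\to\infty$, by Proposition \ref{prop3}(c). Thus $1/\hh=O_P(1)$, and Proposition \ref{prop1} gives $\Rk(\hh)=O_P(\log n/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
(i) By \eqref{JM} and \eqref{N}, $J(h)\ge ch^4$ on $(0,\hu]$. Let $\Rk_0(h)=J(h)+V/(nh)$. Propositions \ref{prop1} and \ref{prop2}, together with \eqref{rho}, give
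\begin{equation}\label{equiv}
\sup_{\Hn}\Big|\frac{\Rk}{\Rk_0}-1\Big|=o_P(1),\qquad \sup_{\Hn}\Big|\frac{\RCV-\Gamma_n'}{\Rk_0}-1\Big|=o_P(1).
\end{equation}
By \eqref{JM}, $\inf\Rk_0\sim5V/(4nh_n^*)$, and $\Rk_0(h_n)/\inf\Rk_0\to1$ if and only if $h_n/h_n^*\to1$. The three claims follow.

(ii) Suppose that $\Rk(\hh)/\Rk^*\to1$ in probability. By \eqref{equiv}, there is a sequence $\epsilon_n\to0$ such that $\hh$ belongs to $I_n=[(1-\epsilon_n)h_n^*,(1+\epsilon_n)h_n^*]$ with probability tending to one. Let $u_n$ minimize $M$ on $I_n$.

We use the facts that $M$ does not depend on $n$ and that $h_{32n}^*=h_n^*/2$. If $M(u_{32n})\le M(u_n)$, take $u_{32n}$ as a competitor at sample size $n$. Otherwise take $u_n$ as a competitor at sample size $32n$. Along an infinite sequence of sample sizes, we obtain deterministic bandwidths $h_n'$ such that
\[
M(h_n')\le\min_{I_n}M,\qquad h_n'/h_n^*\to t\in\{1/2,2\}.
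\]
The terms $B/(nh)$ and $\varrho_n(h)$ are $O(n^{-4/5})$ at $h_n'$ and on $I_n$, whereas $(n/h_n^*)^{1/2}$ is of order $n^{3/5}$. So, on the event $\{\hh\in I_n\}$,
\[
0\le\Big(\frac n{h_n^*}\Big)^{1/2}\{\CV(h_n')-\CV(\hh)\}\le\frac{Z_n(h_n')-Z_n(\hh)}{(h_n^*)^{1/2}}+o_P(1).
\]
By Proposition \ref{prop3}, the right-hand side converges in law to $\Z(t)-\Z(1)$, which is negative with probability $1/2$. This is a contradiction.

It remains to prove that $1/\Rk(\hh)=O_P(n^{2/3})$ when $A\ne0$. For $A<0$ this follows from Theorem \ref{theo1}(i). For $A>0$, choose $h_0\le\hu$ with $M(h)\ge Ah^2/2$ on $(0,h_0]$. Expansion \eqref{Yn} holds whatever the signs of $M$ and $B$. It gives $\Y_n(1)=O_P(1)$ and, with probability tending to one,
\[
\Y_n(t)\ge At^2/4-O_P(1)\,t\quad\text{for }1\le t\le n^{1/3}h_0.
\]
Hence, for large $k$ and $n$, with probability as close to one as we wish, either $\hh\le kn^{-1/3}$ or $\hh>h_0$. In both cases $\Rk_0(\hh)\ge Vn^{-2/3}/k$, and \eqref{equiv} completes the proof.
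\end{proof}

\section{Appendix}

\noindent\textbf{A.1.} If $\Psi$ is absolutely continuous on $[t/2,t]$, then
\begin{equation}\label{sob}
\sup_{[t/2,t]}|\Psi|\le\frac2t\int_{t/2}^t\big(|\Psi(h)|+|h\Psi'(h)|\big)dh.
\end{equation}
Indeed, the supremum of $|\Psi|$ is at most its average plus the total variation of $\Psi$.

\medskip\noindent\textbf{A.2.} A kernel $\phi(O_1,\dots,O_k)$, not necessarily symmetric, is called degenerate if its integral in each single argument is zero. Its average $\mathbb U_n$ over all $k$-tuples of distinct observations satisfies
\begin{equation}\label{ustat}
\E\,\mathbb U_n^2\le\binom nk^{-1}\E\phi^2,
\end{equation}
because two terms are uncorrelated unless they involve the same set of indices.

\medskip\noindent\textbf{A.3.} Let $\Y$ be a Gaussian process with continuous paths on a $\sigma$-compact metric space, such that $\mathrm{Var}(\Y(s)-\Y(t))\neq0$ for $s\ne t$. Then, almost surely, $\Y$ attains its infimum at no more than one point \citep[Lemma 2.6]{KP1990}.

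Suppose that $\Y_n$ converges weakly, uniformly on compact subsets of $(0,\infty)$, to a continuous process with an almost surely unique minimizer $\Theta$. Then any sequence of minimizers of $\Y_n$ which is tight in $(0,\infty)$ converges in law to $\Theta$ \citep[Theorem 3.2.2]{VW1996}.

\section{Conclusion}

Squared error cross-validation uses the bandwidth to move the LLRER estimator from $\mu$ towards the larger function $m$. It can do so through the smoothing bias, which makes the estimator inconsistent. It can also do so through the small sample bias of a ratio, which makes the bandwidth collapse. When neither is profitable ($M>0$, $A>0$, $B>0$), the bandwidth has a random limit at the scale $n^{-1/3}$, and the risk is of order $n^{-2/3}$ instead of $n^{-4/5}$. The criterion \eqref{RCV} has the same computational cost and is asymptotically optimal.

Straight lines with moderate noise are an exception. The simulations of \citet{BO2020} use such a curve, which may explain why the difficulty does not appear there, although their Gaussian design lies outside our hypotheses. We have not determined the limit law of $\hh$ in the borderline cases listed after Theorem \ref{theo1}, and we have not treated unbounded covariates or censoring which depends on $X$.

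\end{document}
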